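\documentclass[11pt]{article}
\usepackage[margin=1.0in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{coro}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\mk}{\mathcal{M}_{k}^{m\times n}}
\newcommand{\mleq}[1]{\mathcal{M}_{\leq #1}}
\newcommand{\mtot}{\overline{\mathcal{M}}_{k}^{m,n}}
\newcommand{\opa}{\mathcal{A}}
\newcommand{\ms}{M^{\star}}
\newcommand{\msd}{(M^{\star})^{\dagger}}
\newcommand{\sk}{\sigma_{k}^{\star}}
\newcommand{\sub}{\mathcal{S}^{\star}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\fro}[1]{\|#1\|_{\mathrm{F}}}
\newcommand{\na}[1]{\|#1\|_{\mathcal{A}}}
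\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\grad}{grad}

\title{On the Local Convergence of Preconditioned Gradient Descent
with Fixed-Rank Matrices: a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Dong, Gao, Huang and Gallivan: under
restricted positive definiteness, preconditioned Riemannian gradient descent
(RGD) recovers a rank-$k$ matrix $\ms$ from a nearby initial point, at a linear
rate independent of the condition number of $\ms$. The proof measures errors in
the seminorm of the objective function and uses one elementary estimate twice.
Applied to the error, the estimate shows that the gradient is large. Applied to
the gradient, it shows that a step decreases the objective. No alignment of
factors, angle between subspaces or compactness argument is needed. The
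constants are explicit, the initial point may lie anywhere in the largest ball
allowed by the original statement, and the backtracking line search is covered
for all values of its parameters.
\end{abstract}

\begin{flushleft}
\textbf{Keywords:} fixed-rank matrices, Riemannian preconditioning, scaled
gradient descent, gradient dominance, matrix recovery
\end{flushleft}

\section{Introduction}\label{sec:intro}

Recovering a low-rank matrix from linear measurements is a basic task in signal
processing and machine learning. For large problems it is common to write the
unknown as $X=GH^{\T}$, where $G$ and $H$ have $k$ columns, and to run a
gradient method on the factors. The Euclidean gradient method slows down when
the hidden matrix is ill-conditioned or the factors are unbalanced. Mishra et
al.~\cite{mishra} introduced a preconditioned metric on the factors, and the
resulting Riemannian gradient descent (RGD) algorithm, also called ScaledGD, has
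neither defect.

Table~\ref{tab:proofs} lists the closest analyses of this algorithm. Tong et
al.~\cite{tong} proved that it contracts a distance between pairs of factors,
defined by an infimum over $\mathrm{GL}(k)$. Recent work on sample
complexity~\cite{lihuang} still relies on that analysis for its local phase.
Zhang et al.~\cite{zfz21,zfz23} treated a damped variant for positive
semidefinite matrices by combining a descent inequality with gradient dominance
in the preconditioned norm. Dong et al.~\cite{dong} worked with the sequence of
products $X_t=G_tH_t^{\T}$. Their main result~\cite[Theorem~23]{dong} states
that this sequence converges linearly from a ball around the hidden matrix, for
every restricted positive definiteness constant less than one.\footnote{Numbers
refer to the revised version of~\cite{dong}, whose statements are numbered
consecutively. Theorem~23 is in the paragraph ``Local linear convergence'' of its
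Section~4.2.}

\begin{table}[htbp]
\centering
\caption{Approaches to the local convergence of preconditioned gradient descent.}
\label{tab:proofs}
\smallskip
\small
\begin{tabular}{l|ll|c}
\hline
Model & Quantity followed & Main tools & Reference\\ \hline
$GH^{\T}$ & distance between factors & optimal alignment, perturbation bounds & \cite{tong}\\
$GG^{\T}$ & function value & subspace angles, local Lipschitz bound & \cite{zfz21,zfz23}\\
$GH^{\T}$ & function value and distance & two descent conditions, compactness & \cite{dong}\\
$GH^{\T}$ & function value & estimate~\eqref{eq:basic}, used twice & this paper\\ \hline
\end{tabular}
\end{table}

In this paper we ask how little is needed to prove that theorem. The objective
is a convex quadratic, so the only obstacle is that the set of rank-$k$ matrices
is curved. Curvature enters twice: neither the hidden matrix nor the next
iterate need lie in the tangent space at the current iterate. We show that each
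of them differs from a tangent vector by a single product $BW^{\dagger}C$, and
that bounding this product is enough.

\subsection{Contributions}

First, we derive gradient dominance from an identity that exhibits a point of
the tangent space whose residual is at most a quarter of the current one
(Lemma~\ref{lem:pl}). Second, we derive sufficient descent from the triangle
inequality, without any upper bound on the gradient (Lemma~\ref{lem:descent}).
Together these give linear convergence for every trial stepsize
(Theorem~\ref{thm:main}). The theorem of Dong et al.\ follows by substituting
constants (Corollary~\ref{cor:dong}).

The scheme of descent plus gradient dominance is due to Polyak~\cite{polyak},
and we take its use in the preconditioned norm from~\cite{zfz21}. Working with
the products $X_t$ is the idea of~\cite{dong}. Our contribution is the short
derivation of the two inequalities. No result of these papers is assumed.

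\subsection{Preliminaries}

Let $1\leq k\leq\min(m,n)$. We write $\mk$ for the real $m\times n$ matrices of
rank $k$, and $\mleq{r}$ for those of rank at most $r$. The total space $\mtot$
consists of the pairs $\bar x=(G,H)\in\reals^{m\times k}\times\reals^{n\times k}$
of matrices with full column rank, and $\pi(G,H)=GH^{\T}$. The Frobenius inner
product is $\ip{\cdot,\cdot}$, and $\sigma_k(X)$ is the $k$-th largest singular
value of $X$. For $(G,H)\in\mtot$, the pseudoinverse of $X=GH^{\T}$ is
\begin{equation}\label{eq:pinv}
X^{\dagger}=H(H^{\T}H)^{-1}(G^{\T}G)^{-1}G^{\T},
\end{equation}
and its spectral norm is $1/\sigma_k(X)$.

Fix a hidden matrix $\ms\in\mk$, put $\sk=\sigma_k(\ms)$, and let $\opa$ be a
symmetric positive semidefinite operator on $\reals^{m\times n}$. As
in~\cite{dong}, the objective is
$f(X)=\frac12\ip{X,\opa(X)}-\ip{\opa(\ms),X}$. In terms of the seminorm
$\na{Z}:=\ip{Z,\opa(Z)}^{1/2}$, its residual and Euclidean gradient are
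\begin{equation}\label{eq:f}
f(X)-f(\ms)=\tfrac12\na{X-\ms}^2,\qquad \nabla f(X)=\opa(X-\ms).
\end{equation}

\paragraph{The RPD property.}
We assume throughout that, for some constants $0<\mu\leq L$,
\begin{equation}\label{eq:rpd}
\mu\fro{Z}^2\leq\na{Z}^2\leq L\fro{Z}^2\qquad\text{for all }Z\in\mleq{2k}.
\end{equation}

\begin{definition}[\cite{uv}]
Let $0\leq\beta<1$. The operator $\opa$ has the \emph{$(\beta,2k)$-restricted
positive definiteness (RPD) property} if \eqref{eq:rpd} holds with
$\mu=1-\beta$ and $L=1+\beta$.
\end{definition}

For $W\in\mk$ and $B,C\in\reals^{m\times n}$, the product $BW^{\dagger}C$ has
rank at most $k$. Hence \eqref{eq:rpd} and submultiplicativity give the estimate
that we use twice:
\begin{equation}\label{eq:basic}
\na{BW^{\dagger}C}\leq\frac{\sqrt L}{\sigma_k(W)}\,\fro{B}\fro{C}.
\end{equation}

\subsection{Organization}

Section~\ref{sec:alg} recalls the algorithm. Section~\ref{sec:conv} states the
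two inequalities and the convergence theorem, and compares the argument with
earlier ones. Section~\ref{sec:concl} concludes. The proofs are in
Appendices~\ref{app:alg} and~\ref{app:conv}.

\section{The RGD algorithm and its induced sequence}\label{sec:alg}

The preconditioned metric of~\cite{mishra} gives a direction $(\xi,\eta)$ at
$\bar x=(G,H)$ the squared length
\[
\|(\xi,\eta)\|_{\bar x}^2=\fro{\xi H^{\T}}^2+\fro{G\eta^{\T}}^2 .
\]
With $R=\nabla f(GH^{\T})$, the gradient of $\bar f=f\circ\pi$ in this metric is
\begin{equation}\label{eq:grad}
\grad\bar f(\bar x)=\big(RH(H^{\T}H)^{-1},\;R^{\T}G(G^{\T}G)^{-1}\big).
\end{equation}
Algorithm~\ref{alg:rgd} is Algorithm~1 of~\cite{dong} without its stopping test.
Our parameters $\bar\theta,\tau,\gamma$ are called $\theta_0,\beta,\sigma$
there. Since $\bar f$ is a polynomial, the test~\eqref{eq:armijo} makes sense at
trial points of any rank.

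\begin{algorithm}[htbp]
\caption{Preconditioned RGD with backtracking}\label{alg:rgd}
\begin{algorithmic}[1]
\REQUIRE $\bar x_0\in\mtot$, trial stepsize $\bar\theta>0$, parameters
$\tau,\gamma\in(0,1)$.
\FOR{$t=0,1,2,\dots$}
\STATE Let $\theta_t$ be the first $\theta$ among
$\bar\theta,\tau\bar\theta,\tau^2\bar\theta,\dots$ such that
\begin{equation}\label{eq:armijo}
\bar f(\bar x_t)-\bar f\big(\bar x_t-\theta\grad\bar f(\bar x_t)\big)
\geq\gamma\theta\,\|\grad\bar f(\bar x_t)\|_{\bar x_t}^2 .
\end{equation}
\STATE Set $\bar x_{t+1}=\bar x_t-\theta_t\grad\bar f(\bar x_t)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The \emph{induced sequence} is $X_t=\pi(\bar x_t)$. Given $\bar x\in\mtot$ and
$X=\pi(\bar x)$, we abbreviate
\[
E=X-\ms,\qquad e=\na{E},\qquad R=\opa(E),\qquad
s=\|\grad\bar f(\bar x)\|_{\bar x}.
\]
We also write $P=XX^{\dagger}$ and $Q=X^{\dagger}X$ for the orthogonal
projectors onto the column and row spaces of $X$. The update rule below appears
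in~\cite[Lemma~11]{dong}; we include its proof.

\begin{lemma}\label{lem:update}
We have $s^2=\fro{PR}^2+\fro{RQ}^2$ and, for every $\theta$,
\begin{equation}\label{eq:update}
X(\theta):=\pi\big(\bar x-\theta\grad\bar f(\bar x)\big)
=X-\theta(PR+RQ)+\theta^2RX^{\dagger}R .
\end{equation}
\end{lemma}

\section{Convergence behavior near the hidden matrix}\label{sec:conv}

The analysis takes place in the set
\begin{equation}\label{eq:sub}
\sub=\Big\{X\in\mleq{k}:\ \na{X-\ms}\leq\frac{\mu\sk}{2\sqrt L}\Big\}.
\end{equation}
By~\eqref{eq:f} this is a sublevel set of $f$ in $\mleq{k}$, so a step that
decreases $f$ cannot leave it. For $X\in\sub$, \eqref{eq:rpd} gives
$\fro{X-\ms}\leq\frac12\sqrt{\mu/L}\,\sk\leq\frac12\sk$. By Weyl's inequality,
\begin{equation}\label{eq:weyl}
\sigma_k(X)\geq\sk-\fro{X-\ms}\geq\tfrac12\sk .
\end{equation}
In particular $\sub\subset\mk$.

\paragraph{Gradient dominance.}
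Expanding the product and using $\ms\msd\ms=\ms$, we obtain the identity
\begin{equation}\label{eq:key}
Z:=E+E\msd E=X\big(I+\msd E\big)-\ms\msd X .
\end{equation}
The right-hand side shows that $Z$ is tangent to $\mk$ at $X$. The left-hand
side shows that the tangent step from $X$ to $X-Z$ leaves only the error
$-E\msd E$, whose seminorm is at most $e/2$ on $\sub$ by~\eqref{eq:basic}. As
$f$ is strongly convex on the tangent space, such a gain requires a large
gradient.

\begin{lemma}\label{lem:pl}
For every $X\in\sub$, we have $s^2\geq\frac32\mu\,\big(f(X)-f(\ms)\big)$.
\end{lemma}

\paragraph{Sufficient descent.}
The first two terms of~\eqref{eq:update} form a step along a straight line, on
which $f$ is a quadratic in $\theta$. The third term is again controlled
by~\eqref{eq:basic}.

\begin{lemma}\label{lem:descent}
For every $X\in\sub$ and $0<\theta\leq\frac{2}{3L}$, we have
$f(X(\theta))\leq f(X)-\theta\big(1-\frac32L\theta\big)s^2$.
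\end{lemma}

\paragraph{Local linear convergence.}
The two lemmas combine as follows, with $\theta_\gamma:=\frac{2(1-\gamma)}{3L}$.

\begin{theorem}\label{thm:main}
Let $\ms$ have rank $k$ and let $\opa$ satisfy~\eqref{eq:rpd}. Suppose that
$X_0=\pi(\bar x_0)\in\sub$, which is the case whenever
$\fro{X_0-\ms}\leq\frac{\mu}{2L}\sk$.
\begin{itemize}
\item[(i)] For all $\bar\theta>0$ and $\tau,\gamma\in(0,1)$, every line search
of Algorithm~\ref{alg:rgd} terminates, every $\bar x_t$ lies in $\mtot$, and
\begin{equation}\label{eq:rate}
\frac{\mu}{2}\fro{X_t-\ms}^2\leq f(X_t)-f(\ms)
\leq(1-\epsilon)^t\,\frac{L}{2}\fro{X_0-\ms}^2\qquad\text{for }t\geq0,
\end{equation}
where $\epsilon=\frac32\gamma\mu\min(\bar\theta,\tau\theta_\gamma)\in(0,1)$.
\item[(ii)] If $\bar\theta\leq\min(\frac{2}{9L},\theta_\gamma)$, then
$\theta_t=\bar\theta$ for all $t$, and \eqref{eq:rate} holds with
$\epsilon=\bar\theta\mu$.
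\end{itemize}
\end{theorem}

For example, $\gamma\leq\frac23$ and $\bar\theta=\frac{2}{9L}$ give the factor
$1-\frac{2\mu}{9L}$ per iteration. In the notation of~\cite{dong}, part~(ii)
gives their main theorem.

\begin{coro}[{\cite[Theorem~23]{dong}}]\label{cor:dong}
Let $\ms$ have rank $k$ and let $\opa$ have the $(\beta,2k)$-RPD property. Let
$L_f,\mu_f>0$ be such that, for all $X,Y\in\mleq{k}$,
\begin{align*}
\fro{\nabla f(Y)-\nabla f(X)}&\leq L_f\fro{Y-X},\\
f(Y)-f(X)-\ip{\nabla f(X),Y-X}&\geq\tfrac{\mu_f}{2}\fro{Y-X}^2,
\end{align*}
and let $L_g>0$ be arbitrary. Put
\[
\delta_0=\frac{(1-\beta)\sk}{L_f},\qquad
c=\min\Big(\frac19,\frac{1-\gamma}{3}\Big),\qquad \rho=1+cL_g\asymp1+L_g .
\]
If $\fro{\pi(\bar x_0)-\ms}\leq\frac12\delta_0$ and
$\bar\theta=(1-\frac1\rho)\frac1{L_g}$, then the sequence induced by
Algorithm~\ref{alg:rgd} converges linearly to $\ms$, and for all $t\geq0$,
\[
f(X_t)-f(\ms)\leq(1-\epsilon)^t\,\frac{1+\beta}{2}\fro{X_0-\ms}^2,
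\qquad \epsilon=\min\Big(\frac1\rho,\bar\theta\mu_f\Big)\in(0,1).
\]
\end{coro}

\begin{remark}\label{rem:radius}
The radius in~\cite{dong} is $\min(\frac12,\bar C)\delta_0$ for some
$\bar C\asymp1$, and the prefactor is an unspecified $C_{f,k}$.
Corollary~\ref{cor:dong} gives $\bar C=1$ and $C_{f,k}=\frac{1+\beta}{2}$. The
constant $c$ equals $\frac19$ for all $\gamma\leq\frac23$. Some dependence on
$\gamma$ is unavoidable as $\gamma\to1$; see Appendix~\ref{app:ex}(a).
\end{remark}

\begin{remark}\label{rem:constants}
In~\cite[Lemma~15]{dong}, the constants $L_g$ and $\mu_f$ are introduced through
Taylor-type inequalities with $PR+RQ$ in place of $\nabla f(X)$. As written,
with the Frobenius inner product, these inequalities can fail for every value of
the constants; see Appendix~\ref{app:ex}(b)--(c). We therefore prove the
conclusion for \emph{every} $L_g>0$. The proof of that lemma takes $\mu_f$ to be
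a strong convexity modulus of $f$. We allow any such modulus and require it only
on $\mleq{k}$, so that $\mu_f=1-\beta$ is always admissible.
\end{remark}

\paragraph{Discussion.}
After the update rule, the argument of~\cite{dong} passes through Lemmas~10, 15,
16 and~20, Proposition~18 and Corollary~21 of that paper. It obtains constants
by compactness, studies the signs of two polynomials in the stepsize, identifies
the limit, and then extracts the rate from a weighted telescoping sum. Here the
residual contracts at every step, and Lemmas~\ref{lem:pl}
and~\ref{lem:descent} replace all of this.

The proof in~\cite{tong} needs an optimal alignment between the factors of $X_t$
and those of $\ms$, perturbation bounds for the preconditioners, and a
comparison of its distance with the Frobenius distance. None of these arises
here, because the factors disappear after Lemma~\ref{lem:update}. On the other
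hand, \cite{tong} covers nonquadratic losses, and its initial radius, of order
$\sqrt{\mu/L}\,\sk$, exceeds that of~\cite{dong} when $L/\mu$ is large. We do
not reprove those results.

The closest argument is that of Zhang et al.~\cite{zfz21,zfz23}, which concerns
$X=GG^{\T}$ and also allows an overestimated rank. Bi et al.~\cite{bi} had used
gradient dominance for the Euclidean method, with any restricted isometry
constant. In~\cite{zfz21}, gradient dominance comes from bounding the gradient
below in terms of angles, and then showing that eigenspaces align well enough
for a cosine to exceed the isometry constant. Descent comes from a Lipschitz
constant that depends on the point and on the step, together with a separate
upper bound on the gradient \cite[Lemmas~2 and~3]{zfz21}. We need no angles,
because \eqref{eq:key} supplies a good tangent vector directly. We need no upper
bound on the gradient, because in the seminorm the curvature term
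of~\eqref{eq:update} is bounded by a multiple of $s^2$, the same power of $s$ as
in the first-order decrease.

The geometric fact behind~\eqref{eq:key} is known. The identity implies the
bound $\fro{E}^2/\sk$ of Wei et al.~\cite[Lemma~4.1]{wei} on the distance from
$\ms$ to the tangent space at $X$. Related Schur complement formulas are used,
for instance, in~\cite[proof of Corollary~2.8]{elhishi}, and products
$ZX^{\dagger}Z$ occur in the second-order retraction of~\cite{vandereycken}.

\section{Conclusion}\label{sec:concl}

We proved the local linear convergence theorem of~\cite{dong} with explicit
constants, and extended it to every trial stepsize. The proof bounds the two
products $E\msd E$ and $RX^{\dagger}R$ on one sublevel set of the objective. We
have not considered the normalized variant for matrix completion
in~\cite[Section~4.3]{dong}, where \eqref{eq:rpd} does not hold on all of
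$\mleq{2k}$.

\appendix

\section{Proofs in Section~\ref{sec:alg}}\label{app:alg}

\begin{proof}[\bf Proof of Lemma~\ref{lem:update}]
Let $(\xi,\eta)$ be the pair~\eqref{eq:grad}. By~\eqref{eq:pinv},
$P=G(G^{\T}G)^{-1}G^{\T}$ and $Q=H(H^{\T}H)^{-1}H^{\T}$, so
\[
\xi H^{\T}=RQ,\qquad G\eta^{\T}=PR,\qquad \xi\eta^{\T}=RX^{\dagger}R .
\]
The first two equalities give $s^2$. Expanding
$(G-\theta\xi)(H-\theta\eta)^{\T}$ gives~\eqref{eq:update}.
\end{proof}

\section{Proofs in Section~\ref{sec:conv}}\label{app:conv}

\begin{proof}[\bf Proof of Lemma~\ref{lem:pl}]
Let $Z$ be as in~\eqref{eq:key}. The right-hand side of~\eqref{eq:key} shows
that $Z\in\mleq{2k}$ and, since $PX=X=XQ$, that $(I-P)Z=(I-P)ZQ$. By the
Cauchy--Schwarz inequality and Lemma~\ref{lem:update},
\[
\ip{R,Z}=\ip{PR,PZ}+\ip{RQ,(I-P)Z}\leq s\fro{Z}.
\]
By \eqref{eq:basic}, \eqref{eq:rpd} and \eqref{eq:sub}, in this order,
\[
\na{E-Z}=\na{E\msd E}\leq\frac{\sqrt L}{\sk}\fro{E}^2
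\leq\frac{\sqrt L}{\mu\sk}\,e^2\leq\frac e2 .
\]
Therefore
\[
\frac{e^2}{4}\geq\na{E-Z}^2=e^2-2\ip{R,Z}+\na{Z}^2
\geq e^2-2s\fro{Z}+\mu\fro{Z}^2\geq e^2-\frac{s^2}{\mu}.
\]
Thus $s^2\geq\frac34\mu e^2$, which is the claim by~\eqref{eq:f}.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:descent}]
If $e=0$, then $E=R=0$ and there is nothing to prove, so let $e>0$. Put
$D=PR+RQ$. By~\eqref{eq:update} and the triangle inequality,
\[
\na{X(\theta)-\ms}\leq a+b,\qquad\text{where}\quad
a=\na{E-\theta D},\quad b=\theta^2\na{RX^{\dagger}R}.
\]
We have $D\in\mleq{2k}$, $\ip{R,D}=s^2$ and $\fro{D}^2\leq2s^2$. Hence
\[
a^2\leq e^2-2\theta s^2+2L\theta^2s^2 .
\]
Next, $RX^{\dagger}R=(RQ)X^{\dagger}(PR)$ and $\fro{RQ}\fro{PR}\leq s^2/2$. So
\eqref{eq:basic} and \eqref{eq:weyl} give $b\leq\sqrt L\,\theta^2s^2/\sk$, and
then \eqref{eq:sub} gives $2eb\leq\mu\theta^2s^2\leq L\theta^2s^2$. Put
$d=(a^2+2eb)^{1/2}$. Adding the two bounds,
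\[
d^2\leq e^2-\theta(2-3L\theta)s^2\leq e^2 .
\]
Since $a\leq d\leq e$, we have $2eb=(d+a)(d-a)\leq2e(d-a)$, that is,
$a+b\leq d$. Thus $\na{X(\theta)-\ms}^2\leq e^2-\theta(2-3L\theta)s^2$, which is
the claim by~\eqref{eq:f}.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
If $\fro{X_0-\ms}\leq\frac{\mu}{2L}\sk$, then $X_0\in\sub$ by~\eqref{eq:rpd}.
Write $F_t=f(X_t)-f(\ms)$, and let $s_t$ be the value of $s$ at $\bar x_t$.

Suppose that $X_t\in\sub$. By Lemma~\ref{lem:descent}, every
$\theta\in(0,\theta_\gamma]$ passes the test~\eqref{eq:armijo}, so the line
search terminates. Either $\theta_t=\bar\theta$, or $\theta_t/\tau$ was rejected
and hence exceeds $\theta_\gamma$. Thus
$\theta_t\geq\min(\bar\theta,\tau\theta_\gamma)$. By~\eqref{eq:armijo} and
Lemma~\ref{lem:pl},
\[
F_{t+1}\leq F_t-\gamma\theta_ts_t^2
\leq\big(1-\tfrac32\gamma\mu\min(\bar\theta,\tau\theta_\gamma)\big)F_t .
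\]
Under the hypothesis of~(ii) the first trial is accepted, and
Lemmas~\ref{lem:descent} and~\ref{lem:pl} give
\[
F_{t+1}\leq F_t-\tfrac23\bar\theta s_t^2\leq(1-\bar\theta\mu)F_t .
\]
Since $X_{t+1}\in\mleq{k}$ and $F_{t+1}\leq F_t$, we have $X_{t+1}\in\sub$.
By~\eqref{eq:weyl} this matrix has rank $k$, so $\bar x_{t+1}\in\mtot$. In both
cases $0<\epsilon<\mu/L\leq1$, and induction gives
$F_t\leq(1-\epsilon)^tF_0$. Now \eqref{eq:rate} follows from \eqref{eq:f}
and~\eqref{eq:rpd}.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:dong}]
Every $Z\in\mleq{2k}$ is a difference of two matrices in $\mleq{k}$, so the
hypotheses give $\mu_f\fro{Z}^2\leq\na{Z}^2\leq L_f\fro{Z}^2$. Hence
\eqref{eq:rpd} holds with $\mu=\max(1-\beta,\mu_f)$ and
$L=\min(1+\beta,L_f)<2$. For these constants,
\[
\tfrac12\delta_0\leq\frac{\mu}{2L}\sk
\qquad\text{and}\qquad
\bar\theta=\frac{c}{\rho}\leq c\leq\min\Big(\frac{2}{9L},\theta_\gamma\Big).
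\]
Theorem~\ref{thm:main}(ii) applies. It gives the claim because $L\leq1+\beta$
and $\bar\theta\mu\geq\min(1/\rho,\bar\theta\mu_f)$.
\end{proof}

\section{Examples for Remarks~\ref{rem:radius} and~\ref{rem:constants}}
\label{app:ex}

These examples explain the form of Corollary~\ref{cor:dong}. The proofs above do
not use them.

\begin{itemize}
\item[(a)] Let $m=n=k=1$, $\opa=I$, $\ms=1$, $\gamma>\frac12$ and $E=X-1>0$.
Then $s^2=2E^2$, the next error is $E_+=(1-2\theta)E+\theta^2E^2/X$, and
\eqref{eq:armijo} reads $E^2-E_+^2\geq4\gamma\theta E^2$. This forces
$\theta<\frac12$, so $E_+\geq(1-2\theta)E>0$, and the same test then forces
$\theta\leq1-\gamma$. Hence $E_+\geq(2\gamma-1)E$ at every iteration, and no
linear rate holds uniformly in $\gamma$.

\item[(b)] Lemma~15(i) of~\cite{dong} requires
$f(Y)\leq f(X)+\ip{PR+RQ,Y-X}+\frac{L_g}{2}\fro{Y-X}^2$. For the function
in~(a), with $X=2$ and $Y=2-h$, this reads $2h\leq(L_g-1)h^2$. It fails for
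small $h>0$, whatever $L_g$ is.

\item[(c)] Lemma~15(ii) of~\cite{dong}, with any $\mu_f>0$, implies
$\ip{PR+RQ,E}>0$ for $X\neq\ms$ with $\fro{E}\leq\frac12\delta_0$. Let $m=k=1$,
$n=2$ and $\opa(x,y)=(x+\beta y,\beta x+y)$, which has the $(\beta,2)$-RPD
property. Take $X=(1,0)$ and $\ms=X-h(2,-3)$ with $h>0$ small. Then $P=1$,
$Q=\mathrm{diag}(1,0)$ and $\ip{PR+RQ,E}=(17-18\beta)h^2$, which is negative for
$\beta>\frac{17}{18}$. A short RGD step then increases $\fro{E}$, although it
decreases $\na{E}$.
\end{itemize}

\end{document}
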